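# Approximability of Winner Determination in Discount Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a discount auction, each supplier prices $M$ distinct items and grants a discount that grows with the number of items bought from it. Kameshwaran, Benyoucef and Xie proved that finding a cheapest purchase is NP-hard. We determine how its approximability depends on the discount curves. Discounts are below 100%, curves are efficiently computable, and lower bounds assume P ≠ NP.

To every family of curves we attach an explicit number $\gamma$. If unit prices fall no faster than a fixed power of the quantity, the best polynomial-time ratio for the family is $(1\pm o(1))\gamma$ as $\gamma\to\infty$. Over all curves with a fixed rational exponent $\beta\ge1$, the best ratio is $(1\pm o(1))(\ln M)^\beta$. For an arbitrary single curve, we give a necessary and sufficient condition for a constant ratio. For marginally decreasing discounts capped at $\theta$, the best ratio is exactly $(2-\theta)/(2-2\theta)$. All the algorithms are deterministic and allow arbitrary item prices.

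**Key-words:** procurement auctions, quantity discounts, approximation algorithms, hardness of approximation, set cover, transportation problem

## 1 Introduction

A buyer who needs many different items can often lower their prices by ordering several from one supplier. The *discount auction* of Kameshwaran, Benyoucef and Xie [9] expresses such offers compactly. A bid lists a price for each item and a percentage off for each order size. The main theorem of [9] is that the resulting winner determination problem (WDP) is NP-hard.

Two stronger negative results are known. Goossens, Maas, Spieksma and van de Klundert [7] excluded every constant approximation ratio for procurement under general total quantity discounts. Also, the reduction in [9] preserves the cost of a set cover. With the theorem of Dinur and Steurer [4], it therefore excludes the ratio $(1-\eta)\ln M$ for one particular discount curve. Neither result says which ratio is attainable for the curves that a given market allows.

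The closest algorithmic work is by Cardinal and Dumeunier [3]. In auction terms, they treat a common curve with all finite prices equal. They analyze the greedy algorithm when the total price is concave in the quantity. When the unit price of $i$ items is $i^{-\beta}$ with $\beta>1$, their guarantee on the cost is $O(M^{\beta-1})$, and they leave the threshold undetermined. Logarithmic bounds are known for concave discounts on the amount spent [6], and for minimizing Rosenthal's potential in singleton games with non-increasing latencies [2]. Barman, Fawzi and Fermé [1] obtain thresholds function by function for a different problem, concave coverage.

Unequal prices create a difficulty that ordinary covering does not have: a bundle can become more expensive when items are removed from it. If the discount on $i$ items is $1-1/i$, a bundle costs the average of its prices. Taking away its cheap items can then multiply its cost by almost its size. An algorithm must therefore keep the chosen bundles large while it covers the items.

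This report gives an algorithm that does so, and a lower bound that matches it asymptotically for every family of curves of bounded elasticity. Section 2 defines the problem and the governing parameter, and Section 3 states the results. Section 4 describes two structures used by the algorithm of Section 5. Section 6 proves the lower bounds. Section 7 characterizes the curves with a constant ratio, Section 8 treats marginally decreasing discounts, and Section 9 concludes.

## 2 Discount Auctions

### 2.1 Problem Definition

There are $M$ items and $N$ suppliers. Supplier $j$ quotes a positive rational price $Q_j^m$ for item $m$, or $\infty$ if the item is unavailable. Every item is available somewhere. The supplier also quotes a discount $\theta_j^i$ for an order of $i$ items. Write $g_j(i)=1-\theta_j^i$ and $Q_j(S)=\sum_{m\in S}Q_j^m$. A bundle $S$ bought from $j$ costs
$$P_j(S)=g_j(|S|)\,Q_j(S).$$
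The WDP asks for a partition of the items among the suppliers with least total cost.

**Definition 1.** A *curve* is a non-increasing function $g:\{1,2,\dots\}\to\mathbb Q\cap(0,1]$ such that $g(i)$ is computable in time polynomial in $i$. It has *elasticity at most $\beta$* if
$$g(i)\le (k/i)^\beta g(k)\qquad(1\le i\le k).\tag{1}$$
For a nonempty family $\mathcal G$ of curves, WDP($\mathcal G$) is the problem in which each $g_j$ is an initial segment of a member of $\mathcal G$.

We put $g(0)=g(1)$ and $f(i)=i\,g(i)$. Elasticity at most 1 means that $f$ is non-decreasing, so that more equally priced items never cost less in total. Since curves are non-increasing, merging disjoint orders at one supplier never raises the cost.

### 2.2 The Ladder Number

For an integer $k\ge1$, let $b_0=k$ and $b_{t+1}=\lfloor b_t/e\rfloor$. Let $\ell$ be the last index with $b_\ell\ge1$. We write $b_t(k)$ and $\ell(k)$ when necessary. Induction gives $ke^{-t}-2\le b_t\le ke^{-t}$. Since $b_\ell\le2$, it follows that
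$$ke^{-t}\le3b_t\ \ (t\le\ell),\qquad \ell\le\ln k,\qquad ke^{-\ell}\le4,\qquad \sum_tb_t\le2k.\tag{2}$$

**Definition 2.** A *$k$-ladder* is a sequence of integers $s_0,\dots,s_\ell$ with $b_t\le s_t\le k$ and *excess* $\sum_t(s_t-b_t)\le k$. Put
$$\gamma_k(g)=\min_{k\text{-ladders }s}\ \frac1{f(k)}\sum_{t=0}^{\ell}f(s_t),\qquad \gamma(\mathcal G)=\sup_{g\in\mathcal G,\ k\ge1}\gamma_k(g).$$
We call $\gamma(\mathcal G)$ the *ladder number* of $\mathcal G$.

Informally, about $b_t$ items of an optimal bundle of size $k$ are still uncovered after $t$ passes of a covering algorithm. The bundle bought in the next pass can be topped up to size $s_t$ with items that are already covered. Only $k$ such items are available per optimal bundle.

Since $s_0=k$, we have $\gamma_k\ge1$. Dynamic programming over the position and the excess used finds an optimal ladder in polynomial time.

## 3 Complexity of the Winner Determination Problem

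**Theorem 1.** *For every integer $\beta\ge1$ there is a constant $K_\beta$ with the following property. Let $\mathcal G$ be any family of curves of elasticity at most $\beta$, let $\gamma=\gamma(\mathcal G)$, and let $\kappa=1/(4\beta+1)$.*

1. *If $\gamma<\infty$, WDP($\mathcal G$) has a deterministic polynomial-time algorithm with ratio $\gamma+K_\beta\gamma^{1-\kappa}$.*
2. *Assume P ≠ NP. If $\gamma<\infty$, no polynomial-time algorithm has a constant ratio below $\gamma-K_\beta\gamma^{1-\kappa}$. If $\gamma=\infty$, none has any constant ratio.*

*The lower bounds hold even when all suppliers use the same curve and all finite prices equal 1.*

When the elasticity is at most 1, the ladder $s_t=b_t$ is optimal, so $\gamma_k=\sum_tf(b_t)/f(k)$. For example, take all such curves whose discount is at most $1-1/R$, for an integer $R$. Each term is at most $\min(1,Re^{-t})$. The curve $\max(1/i,1/R)$ has $\gamma_R=\ell(R)+1$. Hence $\gamma=\ln R+O(1)$, and the best ratio is $(1\pm o(1))\ln R$ as $R\to\infty$, however many items there are.

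**Theorem 2.** *Fix a rational $\beta\ge1$. For bids of elasticity at most $\beta$, the WDP has a deterministic polynomial-time algorithm with ratio $(1+o(1))(\ln M)^\beta$. Unless P = NP, for no fixed $\eta>0$ does a polynomial-time algorithm achieve $(1-\eta)(\ln M)^\beta$ for all large $M$.*

The lower bound for $\beta=1$ is the known one mentioned in Section 1. For integers $\beta\ge2$, the proof of the lower bound can use the curve $i^{-\beta}$ with unit prices. Taking $\beta$-th roots then shows that maximum $(-\beta)$-mean set cover on $n$ elements has threshold $(1\pm o(1))\ln n$. The ratio in [3] is $O(n^{1-1/\beta})$.

The next result needs no assumption on elasticity.

**Theorem 3.** *Assume P ≠ NP. For every curve $g$, the following are equivalent:*

1. *WDP($\{g\}$) has a polynomial-time algorithm with a constant ratio.*
2. *$\gamma(\{g\})<\infty$.*
3. *There are $K,\delta>0$ such that $f(i)\le K(i/k)^\delta f(k)$ for all $1\le i\le k$.*

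Theorem 1 is sharp only for large $\gamma$. For one natural class we obtain the exact threshold, including for small discounts. Call a bid *marginally decreasing* if $\theta_j^i$ is concave in $i$.

**Theorem 4.** *Fix a rational $\theta\in(0,1)$. For marginally decreasing bids with discounts at most $\theta$, the WDP has a deterministic polynomial-time algorithm with ratio $(2-\theta)/(2-2\theta)$. Achieving any smaller constant ratio is NP-hard.*

## 4 Exploitable Structures

Both structures below were pointed out in [9]. We need fractional versions of them.

### 4.1 Combinatorial Structure

A *configuration* $C=(j,S)$ consists of a supplier and a nonempty set of items available from it. We write $m\in C$ for $m\in S$. The following program is a relaxation of the WDP:
$$\mathrm{LP}=\min\Big\{\sum_{C=(j,S)}x_CP_j(S)\ :\ \sum_{C\ni m}x_C=1\ \ \forall m,\quad x\ge0\Big\}.\tag{3}$$
Its dual constraints are $\sum_{m\in S}\pi_m\le P_j(S)$. To separate them, take for each $j$ and $k$ the $k$ available items with the largest values of $\pi_m-g_j(k)Q_j^m$. The ellipsoid method [8] thus finds, in polynomial time, an optimal $x$ with polynomial support. We fix this $x$. Summing the constraints gives $\sum_Cx_C\le M$.

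### 4.2 Network Structure

A *lot* is an order placed with one supplier. A supplier may have several lots.

**Lemma 1.** *Suppose a set of items is fractionally assigned to lots $r$ with suppliers $j_r$, so that $y_{mr}\ge0$ and $\sum_ry_{mr}=1$. Let $\sigma_r=\sum_my_{mr}$. In polynomial time, these items can be bought for at most*
$$\sum_rg_{j_r}(\lfloor\sigma_r\rfloor)\sum_my_{mr}Q_{j_r}^m .$$

**Proof:** Form a transportation problem on the support of $y$. Each item has unit demand, lot $r$ must ship at least $\lfloor\sigma_r\rfloor$ units, and arc $(r,m)$ costs $g_{j_r}(\lfloor\sigma_r\rfloor)Q_{j_r}^m$. The vector $y$ is feasible, so an integral optimum costs no more than $y$. In that optimum, every nonempty lot earns at least the discount assumed on its arcs. ∎

## 5 Rounding the Linear Programming Relaxation

Throughout Sections 5 and 6, constants in $O(\cdot)$ depend only on $\beta$. In this section $\beta\ge 1$ is an integer and all bids have elasticity at most $\beta$.

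**Proposition 1.** *Let $\Gamma=\max_{j,\,k\le M}\gamma_k(g_j)$. A purchase of cost at most $(\Gamma+O(\Gamma^{1-\kappa}))\,\mathrm{LP}$ can be found in deterministic polynomial time.*

This implies part 1 of Theorem 1. To prove it, let $L=\max(L_0,\lceil\Gamma^\kappa\rceil)$, where the integer $L_0$ is sufficiently large in terms of $\beta$. Put $\varepsilon=1/L$.

### 5.1 Target Sizes

The algorithm samples configurations in epochs $t=0,1,\dots$. A configuration of size $k$ sampled in epoch $t$ aims to obtain $n_t$ items. Define $\omega_t=1$ for $t\le L+\ell(k)$ and $\omega_t=ke^{-t}$ for larger $t$. By (2), $\omega_t\le1$.

**Lemma 2.** *For each bid curve $g$ and each $k\le M$, one can compute integers $n_t\ge0$ with $n_t\le\varepsilon^4k$ and $\sum_tn_t\le(1-3\varepsilon)k$, such that*
$$\sum_{t\ge0}\Big(\frac{n_t\omega_t}{k}+e^{-t}\Big)g(n_t)\le\big[(1+O(\varepsilon))\gamma_k(g)+O(L^{4\beta})\big]g(k).\tag{4}$$

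**Proof:** If $k<L^4$, take all $n_t=0$. The left side is then at most $2g(1)\le2L^{4\beta}g(k)$.

Otherwise put $d=\lfloor\varepsilon^4k\rfloor\ge\varepsilon^4k/2$, so that $g(d)\le(2L^4)^\beta g(k)$. Let $s$ be an optimal $k$-ladder, let $s_*$ be its least entry, and let $h=\ell+1$. By (2), $hs_*\le\sum_ts_t\le3k$. Define three blocks:
$$\begin{aligned}
n_t&=d&&(0\le t<L),\\
n_{L+t}&=\min\{d,\lceil(1-6\varepsilon)s_t\rceil\}&&(0\le t<h),\\
n_{L+t}&=\min\{d,\lceil\varepsilon s_*/(3\beta)\rceil\}&&(h\le t<(\beta+1)h).
\end{aligned}$$
All later targets are zero.

*Total size.* The first block sums to at most $\varepsilon^3k$. In the second,
$$n_{L+t}\le(1-6\varepsilon)(s_t-b_t)+\min(d,b_t)+1,$$
and $\sum_t\min(d,b_t)\le Ld+2ke^{-L}$. The third sums to at most $\varepsilon k+\beta h$. The total is therefore at most
$$(1-5\varepsilon+2\varepsilon^3+2e^{-L})k+(\beta+1)h\le(1-3\varepsilon)k,$$
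because $h\le1+\ln k$, $k\ge L^4$ and $L$ is large.

*Cost.* Call the coefficient of $g(n_t)$ in (4) its weight. The weights sum to at most 3. Use $g(\min(d,u))\le g(d)+g(u)$. The first block and all the terms $g(d)$ together contribute at most $3g(d)=O(L^{4\beta})g(k)$. It remains to bound the terms $g(u)$ and the zero targets.

In the second block, $g(u)\le(1-6\varepsilon)^{-\beta}g(s_t)$. By (2), the weight is at most $s_t/k+e^{-L-t}\le(1+3e^{-L})s_t/k$. This block contributes at most $(1+O(\varepsilon))\gamma_kg(k)$.

In the third block, $g(u)\le(3\beta L)^\beta g(s_*)$ and the weight is at most $2s_*e^{-L-t}$. Since $\sum_{t\ge h}e^{-t}\le e^{-\ell}\le4/k$, its contribution is at most
$$8(3\beta L)^\beta e^{-L}f(s_*)/k=O(\varepsilon)\gamma_kg(k).$$

The zero targets contribute at most $2e^{-\beta h}g(1)\le2\cdot4^\beta g(k)$. ∎

### 5.2 The Algorithm

There are $\beta M$ epochs of $M$ rounds each. Number the rounds $r=0,\dots,R-1$, where $R=\beta M^2$. Round $r$ belongs to epoch $t(r)=\lfloor r/M\rfloor$.

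1. In each round independently, draw configuration $C$ with probability $x_C/M$, and draw nothing with the remaining probability. A drawn configuration becomes lot $r$, with supplier $j_r$, set $S_r$ and size $k_r$. Let $\nu_r$ be its target for epoch $t(r)$ from Lemma 2.
2. Lot $r$ places a *claim* $w_r=(1+\varepsilon)\nu_r/k_r$ on each item of $S_r$. An empty round has $S_r=\emptyset$ and $w_r=0$. Let $W_m$ be the sum of all claims on item $m$.
3. Call a lot *open* if it is the first lot to contain some item. Each item $m$ contained in a lot gives the fraction $w_r/\max(1,W_m)$ to every open lot $r$ containing it. It gives the remainder to the first lot containing it.
4. Round this assignment by Lemma 1. Buy each item $m$ that lies in no lot separately, for at most $p_m=\min_jg_j(1)Q_j^m$.

### 5.3 Analysis

Put $\lambda=L^2$ and $Z_a=e^{\lambda(W_a-1)}$. Let $\bar Z_r$ be the average of $Z_a$ over $a\in S_r$.

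**Lemma 3.** *Every open lot satisfies $g_{j_r}(\lfloor\sigma_r\rfloor)\le(1+\bar Z_r)\,g_{j_r}(\nu_r)$.*

**Proof:** This is immediate if $\nu_r=0$. Otherwise let $V$ be the average of $\max(W_a-1,0)$ over $S_r$. Convexity of $1/(1+v)$ gives $\sigma_r\ge(1+\varepsilon)\nu_r/(1+V)$. If $V\le\varepsilon$, then $\lfloor\sigma_r\rfloor\ge\nu_r$ and we are done.

If $V>\varepsilon$, use $\max(1,\lfloor\sigma_r\rfloor)\ge\sigma_r/2$ and (1) to obtain
$$\frac{g_{j_r}(\lfloor\sigma_r\rfloor)}{g_{j_r}(\nu_r)}\le2^\beta(1+V)^\beta\le e^{\lambda V}\le1+\bar Z_r.$$
The second inequality holds because $(\lambda-\beta)\varepsilon\ge\beta$. The third follows from convexity of the exponential. ∎

**Proof of Proposition 1:** Let $F_{mr}$ be the indicator that no lot before round $r$ contains $m$. Put $I_r=1$ if $t(r)\le L+\ell(k_r)$, and $I_r=\sum_{m\in S_r}F_{mr}$ otherwise. An open lot has $I_r\ge1$. Hence $y_{mr}\le w_rI_r+F_{mr}$ for $m\in S_r$. By Lemmas 1 and 3, on every outcome the purchase costs at most
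$$\Phi=\sum_{\text{lots }r}g_{j_r}(\nu_r)(1+\bar Z_r)\sum_{m\in S_r}Q_{j_r}^m(w_rI_r+F_{mr})+\sum_mp_mF_{mR}.\tag{5}$$

*Moments.* Fix an item $a$. Let $X_u=\exp(\lambda w_u\mathbf 1[a\in S_u])$ and $\delta_u=\mathbb EX_u-1$. Since $\lambda w_u\le(1+\varepsilon)\varepsilon^2\le\varepsilon$, we have $\delta_u\le(1+\varepsilon)\lambda\,\mathbb E[w_u\mathbf 1[a\in S_u]]$. Lemma 2 and the constraint of (3) for $a$ give
$$\sum_u\delta_u\le\lambda(1+\varepsilon)^2(1-3\varepsilon)\le\lambda-L.$$
Any item $m$ belongs to $S_u$ with probability exactly $1/M$. As $X_u\ge1$,
$$\mathbb E\big[\mathbf 1[m\notin S_u]X_u\big]\le1-1/M+\delta_u.$$

Now condition on round $r$, in epoch $t$, drawing $C=(j,S)$. The rounds are independent, $Z_a=e^{-\lambda}\prod_uX_u$, and $X_r\le e^\varepsilon$. So for all items $a$ and $m$, the conditional expectations satisfy
$$\mathbb EZ_a\le e^{\varepsilon-L}\le\varepsilon,\qquad \mathbb EF_{mr}\le e^{-t},\qquad \mathbb E[F_{mr}Z_a]\le\varepsilon e^{-t}.$$

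*Expected cost.* By these bounds, the term of lot $r$ in (5) has conditional expectation at most
$$(1+\varepsilon)^2Q_j(S)\Big(\frac{n_t\omega_t}{|S|}+e^{-t}\Big)g_j(n_t).$$
Each epoch has $M$ rounds, and each round draws $C$ with probability $x_C/M$. By (4), the first sum in (5) has expectation at most $[(1+O(\varepsilon))\Gamma+O(L^{4\beta})]\,\mathrm{LP}$.

By (1) and (3), $\sum_mp_m\le M^\beta\,\mathrm{LP}$. The second sum therefore has expectation at most $e^{-\beta M}M^\beta\,\mathrm{LP}\le\mathrm{LP}$. Since $4\beta\kappa=1-\kappa$, our choice of $L$ gives
$$\mathbb E\Phi\le(\Gamma+O(\Gamma^{1-\kappa}))\,\mathrm{LP}.$$

*Derandomization.* We use $\Phi$ as a pessimistic estimator in the sense of Raghavan [12]. Expand (5) over the round, the configuration drawn in it, and the item indices. This gives polynomially many nonnegative terms. Each is a constant times a product of $R$ factors, one for each round.

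Replace $e^{-\lambda}$ and each possible value of $e^{\lambda w_u}$ by a rational upper bound within a factor $1+\varepsilon/(R+1)$. These bounds have polynomial length, because the ladder $s=b$ shows that $\Gamma\le2M^\beta$. The estimator remains an upper bound on the cost and grows by a factor of at most $e^\varepsilon$, which the error term absorbs. Its conditional expectations can now be computed exactly in polynomial time. Fix the rounds one at a time without increasing the conditional expectation, and then carry out steps 2–4. ∎

## 6 Lower Bounds

In *set cover*, we are given subsets of an $n$-element universe and seek the fewest that cover it. We use two results, both under the assumption P ≠ NP.

- **Trevisan [13].** There are constants $c,B_0>0$ such that, for each integer $B\ge B_0$, no polynomial-time algorithm has ratio $\ln B-c\ln\ln B$ on instances whose sets have at most $B$ elements.
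- **Dinur and Steurer [4].** For no fixed $\eta>0$ does a polynomial-time algorithm have ratio $(1-\eta)\ln n$ for all large $n$.

We enlarge $B_0$ so that $\ln B-c\ln\ln B\ge6$ for all $B\ge B_0$.

### 6.1 The Padded Auction

As in [9], sets become suppliers. We add items that let every optimal bundle reach a prescribed size $k$.

Consider a set cover instance with optimum at most $\tau$, at least $\tau$ sets, and at most $k/p$ elements per set. Create $p$ copies of each element, and add *fillers* until there are exactly $k\tau$ items. The supplier for a set offers the copies of its elements and all the fillers, each at price 1. Every supplier uses the curve $g$.

Assign each element to one set in a cover of $\tau$ sets, and top up each of these bundles to size $k$ with fillers. This shows that the auction has optimum at most $\tau f(k)$. In the reductions we try every candidate $\tau\le n$ and keep the best cover found, so we may analyze the correct value of $\tau$.

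**Lemma 4.** *Assume P ≠ NP. Let $g$ be any curve such that WDP($\{g\}$) has a polynomial-time algorithm with constant ratio $\alpha$. For integers $B_0\le B\le k$, put $D=c\ln\ln B+4$ and $H=\lfloor\ln B-D\rfloor$. There are integers $v_1\ge\dots\ge v_H\ge1$ with*
$$\sum_tv_t\le k,\qquad\sum_tf(v_t)\le\alpha f(k),\qquad g(v_t)\le\alpha e^{t+D}g(k).\tag{6}$$

**Proof:** Take a set cover instance with optimum $\tau$ and sets of size at most $B$. Build the padded auction with $p=\lfloor k/B\rfloor\ge k/(2B)$, and run the algorithm. Let $z_1\ge z_2\ge\cdots$ be the bundle sizes it returns, followed by zeros. Put $\mu_i=\sum_{u>i}z_u$.

The sets of the $i$ largest bundles leave at most $\mu_i/p$ elements uncovered. Each step of the greedy algorithm covers at least a $1/\tau$ fraction of the remaining elements, and the last $\tau$ elements need at most $\tau$ steps. Greedy completion thus gives a cover of size at most
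$$i+\tau\Big(2+\ln^+\frac{\mu_i}{p\tau}\Big),$$
where $\ln^+x=\ln\max(1,x)$. Returning the best such cover takes polynomial time, because $k$ is fixed.

By Trevisan's theorem, there is an instance on which this expression exceeds $\tau(\ln B-D+4)$ for every $i$. Fix that instance and take $i=(t+1)\tau$ with $1\le t\le H$. Then $\ln^+(\mu_i/(p\tau))>\ln B-D+1-t>0$, and hence
$$\mu_{(t+1)\tau}\ge k\tau e^{-t-D}.\tag{7}$$

The purchase costs at most $\alpha\tau f(k)$. So some offset $u\in\{1,\dots,\tau\}$ has $\sum_{t\ge1}f(z_{u+t\tau})\le\alpha f(k)$. Put $v_t=z_{u+t\tau}$. Summing $\tau v_t\le z_{(t-1)\tau+1}+\dots+z_{t\tau}$ over $t$ gives $\sum_tv_t\le k$.

The items counted in (7) lie in bundles of size at most $v_t$. Thus $v_t\ge1$, and each of these items costs at least $g(v_t)$. Therefore $k\tau e^{-t-D}g(v_t)\le\alpha\tau kg(k)$. ∎

### 6.2 From an Algorithm to a Ladder

**Proof of Theorem 1, part 2:** Suppose the constant ratio $\alpha$ is achievable, and let $g\in\mathcal G$. We show that
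$$\sup_k\gamma_k(g)\le\alpha+O(\alpha^{1-\kappa}).\tag{8}$$
This makes $\gamma$ finite. It also gives $\alpha\ge\gamma-O(\gamma^{1-\kappa})$ whenever $\alpha\le\gamma$, as required.

After increasing $\alpha$ by $O(1)$, we may assume it is an integer that is sufficiently large in terms of $\beta$. Put $L=\lceil\alpha^\kappa\rceil$ and $\varepsilon=1/L$. Fix any $\bar k$, let $k\le\bar k$ maximize $\gamma_k(g)$, and write $\Gamma=\gamma_k(g)$. If $k<L^4$, the ladder $s=b$ gives $\Gamma\le2k^\beta=O(\alpha^{1-\kappa})$. Assume then that $k\ge L^4$.

Apply Lemma 4 with $B=\min(k,3^{\alpha^2})$. We have $D=O(\log\alpha)$ and $H\le2\alpha^2$. Consequently $L\ge D+1$ and $\alpha He^{D-L}\le1$. With $d=\lfloor\varepsilon^4k\rfloor$, define
$$s_t=\max(b_t,d)\quad(0\le t\le L),\qquad s_{L+t}=\max\big(b_{L+t},\lceil(1-3\varepsilon)v_t\rceil\big)\quad(1\le t\le H).$$
These entries satisfy $b_t\le s_t\le k$. Since $H\le\ln k\le\varepsilon^2k$, their excess is at most
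$$(L+1)d+(1-3\varepsilon)k+H\le(1-2\varepsilon)k.$$

The first block has $\sum_tf(s_t)\le3kg(d)=O(L^{4\beta})f(k)$. For the second, (1) and (6) give
$$\sum_{t=1}^Hf(s_{L+t})\le(1-3\varepsilon)^{-\beta}\sum_{t=1}^H(v_t+ke^{-L-t})g(v_t)\le(1-3\varepsilon)^{-\beta}(\alpha+1)f(k).\tag{9}$$
Together the two blocks cost at most $(\alpha+O(\alpha^{1-\kappa}))f(k)$.

If $L+H\ge\ell(k)$, cutting the sequence at position $\ell(k)$ gives a ladder, and $\Gamma$ obeys the bound in (8). This case includes $B=k$.

Otherwise $B=3^{\alpha^2}$, so $H\ge\alpha^2$. By (9), there is an index $t^*$ with $H/2<t^*\le H$ for which $k'=s_{L+t^*}$ satisfies $f(k')=O(1/\alpha)f(k)$. Also $v_{t^*}\le k/t^*$, so
$$k'\le\max(ke^{-L},2k/H)\le\varepsilon k/3.$$
Replace the entries from position $L+t^*$ onward by an optimal $k'$-ladder.

Since $k'\ge b_{L+t^*}(k)$ and $b\mapsto\lfloor b/e\rfloor$ is monotone, we have $b_i(k')\ge b_{L+t^*+i}(k)$ for all $i$. The new sequence therefore reaches position $\ell(k)$ and meets all the lower bounds. Its new entries sum to at most $3k'\le\varepsilon k$. Cutting it at position $\ell(k)$ thus gives a $k$-ladder. By the choice of $k$, the new entries cost at most $\Gamma f(k')$. Hence
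$$\Gamma\le\alpha+O(\alpha^{1-\kappa})+O(\Gamma/\alpha).$$
Rearranging gives the bound in (8) for $\Gamma$. Since $\bar k$ was arbitrary, (8) follows. ∎

### 6.3 Dependence on the Number of Items

**Proof of Theorem 2:** For the upper bound, let $d=\lceil k/(\ell+1)\rceil$ and $s_t=\max(b_t,d)$. The excess is at most $(\ell+1)(d-1)\le k$. By (1),
$$f(s_t)\le(k/s_t)^{\beta-1}f(k)\le(\ell+1)^{\beta-1}f(k).$$
Thus $\gamma_k\le(1+\ln k)^\beta$. Apply Proposition 1 with the integer $\lceil\beta\rceil$.

For the lower bound, suppose the ratio $e^{-2\xi}(\ln M)^\beta$ is achievable for all large $M$, for some rational $\xi>0$. Set $g(1)=1$. Obtain $g(i+1)/g(i)$ by rounding $(i/(i+1))^\beta$ up to a rational number at most 1, with relative error at most $\xi2^{-i}$. This defines a curve of elasticity at most $\beta$ with $i^{-\beta}\le g(i)\le e^\xi i^{-\beta}$.

Take a set cover instance with $n$ elements and optimum $\tau$, and put $k=\lceil n/\tau\rceil$. While some set contains at least $k$ uncovered elements, select it. At most $\tau$ sets are selected. Restrict all sets to the remaining elements and build the padded auction with $p=1$. It has $M=k\tau\in[n,2n]$ items, and its optimum is at most $\tau f(k)\le e^\xi\tau^\beta M^{1-\beta}$.

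A purchase with $q$ winners and bundle sizes $z_1,\dots,z_q$ costs at least $\sum_iz_i^{1-\beta}\ge q^\beta M^{1-\beta}$, by convexity. The algorithm therefore uses $q\le e^{-\xi/\beta}\tau\ln(2n)$ winners. Their sets, with those selected earlier, form a cover of size at most $\tau(1+e^{-\xi/\beta}\ln(2n))$. For large $n$, this contradicts the theorem of Dinur and Steurer. ∎

## 7 Curves with a Constant Ratio

**Proof of Theorem 3:** *(3 ⇒ 2).* The ladder $s=b$ gives $\gamma_k\le K\sum_te^{-\delta t}$.

*(2 ⇒ 3).* Choose an integer $J\ge2\gamma+4$ and put $A=3e^J$. Choose $k_0$ so that $\ell(k)\ge J$ for all $k\ge k_0$. For such $k$, consider the entries $s_2,\dots,s_J$ of an optimal ladder. At most $2\gamma$ of them have $f(s_t)>f(k)/2$. At most two exceed $k/2$, since each such entry uses excess greater than $k/3$. By (2), some entry $k'$ therefore satisfies
$$k/A\le k'\le k/2,\qquad f(k')\le f(k)/2.$$

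Given $k_0\le i\le k$, iterate this step from $k$ until a value $k''\le i$ is first reached, say after $r$ steps. Then $k''\ge i/A$ and $r\ge\log_A(k/i)$. Hence
$$f(i)\le i\,g(k'')\le Af(k'')\le A2^{-r}f(k)\le A(i/k)^{\log_A2}f(k).$$
Since $g$ is positive, enlarging the constant covers the finitely many $i<k_0$.

*(1 ⇔ 2).* Call $g$ *doubling* if $g(i)/g(2i)$ is bounded. Condition 2 implies this through condition 3. Condition 1 implies it as well. Indeed, apply Lemma 4 with a fixed $B$ and $k=2i\ge B$. Then $v_2\le i$, so $g(i)\le g(v_2)\le\alpha e^{2+D}g(2i)$.

We may thus assume that $g(i)\le2^\beta g(2i)$ for all $i$, for some integer $\beta\ge1$. Iteration gives $g(i)\le2^\beta(k/i)^\beta g(k)$ for $i\le k$. Define
$$\tilde g(k)=\max_{1\le i\le k}(i/k)^\beta g(i).$$
This function is non-increasing, and $k^\beta\tilde g(k)$ is non-decreasing. It is therefore a curve of elasticity at most $\beta$, and $g\le\tilde g\le2^\beta g$. Passing between $g$ and $\tilde g$ changes purchase costs and ladder numbers by a factor of at most $2^\beta$. Theorem 1 for $\{\tilde g\}$ now gives the equivalence. ∎

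## 8 Marginally Decreasing Discounts

The algorithm here is a deterministic form of correlated rounding, in the spirit of Kleinberg and Tardos [11]. De Keijzer and Schäfer [10] obtained a related factor of 2 for welfare with affine positive externalities. The lower bound adapts the calculation for the arithmetic mean in [3].

We use the following result of Feige, Lovász and Tetali [5]. For all constants $a,\eta>0$, it is NP-hard to distinguish two cases for a system of $k$-element subsets of a universe of size $n=k\tau$:

- *Yes:* some $\tau$ sets partition the universe.
- *No:* for every $i\le a\tau$, any $i$ sets cover at most $(1-(1-1/\tau)^i+\eta)n$ elements.

We may assume that $\tau$ exceeds any given constant, since bounded $\tau$ can be handled by enumeration.

**Proof of Theorem 4:** *Algorithm.* For $C=(j,S)$ with $|S|=k>1$, put $\Delta_C=(g_j(1)-g_j(k))/(k-1)$. Put $\Delta_C=0$ if $k=1$. Convexity of $g_j$ gives $g_j(i)\le g_j(1)-(i-1)\Delta_C$ for $1\le i\le k$. For a set $U$ of items, define
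$$\phi(U)=\sum_{m\in U}\sum_{C\ni m}x_Cg_j(1)Q_j^m,\qquad \psi(U)=\sum_{\substack{m,m'\in U\\m\ne m'}}\ \sum_{C\ni m,m'}x_C\Delta_CQ_j^m,$$
where the pairs are ordered. Let $\Psi=\phi-\psi/2$.

The configurations containing a given item have total weight 1. Those meeting a given pair have total weight at most 2. Therefore
$$\sum_Cx_CP_j(S\cap U)\le\phi(U)-\psi(U)\le\sum_Cx_C\big(\Psi(U)-\Psi(U\setminus S)\big).$$
Configurations disjoint from $U$ contribute zero to both outer sums. So if $U\ne\emptyset$, some configuration in the support of $x$ meets $U$ and has $P_j(S\cap U)\le\Psi(U)-\Psi(U\setminus S)$.

Starting with $U$ equal to the set of all items, repeatedly buy such a set $S\cap U$ from $j$ and remove it from $U$. The total cost is at most the initial value of $\Psi$, which is
$$\sum_Cx_CQ_j(S)\frac{g_j(1)+g_j(|S|)}2\le\frac12\Big(\frac1{1-\theta}+1\Big)\mathrm{LP}=\frac{2-\theta}{2-2\theta}\,\mathrm{LP}.$$

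*Hardness.* Choose $a$ with $e^{-a}\le\eta$. Each set becomes a supplier that offers its elements at price 1, with discount $\theta\min(i,k)/k$ on $i$ items. In the Yes case the optimum is $(1-\theta)n$.

In the No case, write the bundle sizes of any purchase as $kz_1\ge kz_2\ge\cdots$, followed by zeros. Put $u_i=(1-1/\tau)^{i-1}$. Every partial sum of $z_i-u_i$ is at most $\eta\tau$. Up to index $a\tau$ this is the No condition, and beyond it this follows from $\sum_iz_i=\tau$ and $e^{-a}\le\eta$.

The sequence $z_i+u_i$ is non-increasing, is at most 2, and tends to zero. Summation by parts gives $\sum_i(z_i^2-u_i^2)\le2\eta\tau$. Since $\sum_iu_i^2=\tau^2/(2\tau-1)$, the purchase costs
$$n-\theta k\sum_iz_i^2\ge n\Big(1-\theta\Big(\frac{\tau}{2\tau-1}+2\eta\Big)\Big).$$
For small $\eta$ and large $\tau$, the gap between the two cases approaches $(1-\theta/2)/(1-\theta)$. ∎

## 9 Conclusions and Future Work

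For curves of bounded elasticity, the ladder number determines the best polynomial-time ratio up to lower-order terms, assuming P ≠ NP. The algorithm accepts arbitrary prices and different curves, while the lower bound uses unit prices and a common curve. Heterogeneity therefore does not affect the leading term. Three questions remain open.

- *Small ladder numbers:* Theorem 1 does not give the exact threshold of a fixed curve, such as a rational approximation to $i^{-1/2}$.
- *The error term:* The exponent $1-1/(4\beta+1)$ has not been optimized, and the true order of the second term is unknown.
- *Steep steps:* Without a bound on elasticity, Theorem 3 decides whether a single curve admits a constant ratio, but does not give the best constant.
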